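# Universal Belief-Based Purification against Adversarial State Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can be protected from perturbed observations by a defense designed for its task, or by a purifier placed in front of an ordinary policy. A purifier needs no knowledge of the task, and we show that this independence costs little. For every finite MDP with horizon $T$ and every perturbation metric, we construct one purifier from the dynamics alone that protects all deterministic Markov policies. Its certified failure probability is at most $27\,T\log|S|$ times that of the best history-dependent defense designed for the given policy at four times the attack budget. Under deterministic dynamics the horizon disappears: with $n$ initial states, the factor is $O(\log^4 n)$, up to an inverse polynomial additive term. We also prove that a logarithmic factor, a larger comparison budget and a certified benchmark are each necessary. Neither exact diffusion denoising nor any purifier confined to the agent's belief set has such a guarantee.

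## 1 Introduction

An RL agent acts on what its sensors report, and small changes to those reports can ruin a well-trained policy (Huang et al., 2017; Zhang et al., 2020). Most defenses are built for one task. They regularize the policy (Zhang et al., 2020), train it against an attacker (Zhang et al., 2021), or solve the underlying game (Kaplowitz et al., 2026).

Sun & Zheng (2024) add two tools that describe the environment rather than the task. One is a belief set that records the states compatible with the history. The other is a diffusion model that replaces an observation with a valid state. They attribute the success of the latter to attacks that leave the meaning of a state intact, and suggest combining the two tools against attacks that change it. Attacks of this kind have since been built (Sun et al., 2025). Their performance bound covers neither tool, which leaves a basic question: can a task-independent purifier compete with a defense designed for the task?

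There are two obstacles. First, the attacker knows the policy and the purifier does not. The attacker can therefore steer many trajectories toward one rare state where the policy acts differently. Second, the state distribution depends on the unknown policy, so there is no single distribution to denoise toward. The closest guarantee we know concerns one-step classification. It compares with the optimum at a budget larger by a factor of order $d/\alpha$, where $d$ is the dimension and $\alpha$ is an additive error (Głuch & Urbanke, 2020).

In this work, we answer the question positively for sequential decisions, with a constant factor in the budget. Our purifier combines a belief over trajectories with a denoising rule derived from oblivious routing. It works against attackers that show valid states, manipulate the belief, and know all random bits. For deterministic dynamics, a martingale argument gives a guarantee that does not degrade with the length of the episode.

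## 2 Background

### 2.1 Reinforcement Learning

We consider an MDP with finite state set $S$ ($|S|\ge2$), finite action set $A$, transition function $P$, initial distribution $\rho$, and steps $t=0,\dots,T-1$. A *policy* is a sequence $\pi$ of maps $\pi_t:S\to A$. We write $\Pr_\pi$ for the law of its trajectory without attack. Rewards enter only in Corollary 1. Throughout, $\log$ has base 2.

### 2.2 State Perturbations and Purifiers

The states lie in a metric space $(O,\mathrm{dist})$ of observations, such as $\mathbb R^d$ with an $l_p$ norm, or $S$ itself. The distance between two sequences is the largest distance between corresponding entries. An attacker with budget $\epsilon$ replaces each $s_t$ by an observation $o_t$ within distance $\epsilon$. An *ordinary attacker* sees the past and the current state, but not future transitions or the agent's random bits.

A *defense* $g$ maps each observation sequence $o_{0:t}$ to an action. A *purifier* $D$ maps $(o_{0:t},a_{<t})$ and its random bits to a state $\hat s_t$, and the agent then plays $a_t=\pi_t(\hat s_t)$. For fixed random bits this is a defense, denoted $\pi\circ D$. The purifier may depend on $\rho$, $P$, the metric, $\epsilon$ and $T$, but not on $\pi$ or the rewards. Related work is discussed in Appendix A.

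## 3 Universal Purification

### 3.1 Competing with the Best Defense for Each Policy

**Definition 1.** The *certified failure probability* of $g$ for $\pi$ at budget $b$ is
$$\mathrm{fail}_b(g;\pi)=\Pr\nolimits_\pi\big[\exists t<T,\ \exists o_{0:t}:\ \mathrm{dist}(o_{0:t},s_{0:t})\le b,\ g(o_{0:t})\ne\pi_t(s_t)\big].$$
We set $\mathrm{OPT}_b(\pi)=\min_g \mathrm{fail}_b(g;\pi)$.

Outside this event, no attack changes any action. Let $\mathrm{err}_b(g;\pi)$ be the largest probability with which an ordinary attacker causes a deviation $a_t\neq\pi_t(s_t)$. A run is unaffected until its first deviation, so $\mathrm{err}_b\le\mathbb E\,\mathrm{fail}_b$, with the expectation over the agent's random bits.

For a deterministic defense, the two quantities are equal in two important cases. If the defense is memoryless, the attacker waits for a vulnerable state. If the dynamics are deterministic, it computes the whole trajectory from $s_0$.

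### 3.2 Strategy I - Beliefs over Trajectories

For an action history $h\in A^t$ and a sequence $x=(x_0,\dots,x_t)$, let
$$q_h(x)=\rho(x_0)\prod_{k<t}P(x_{k+1}\mid x_k,h_k),\qquad X_h=\{x:q_h(x)>0\}.$$
These weights do not involve the policy. The purifier maintains
$$M=\{x\in X_h:\mathrm{dist}(x,o_{0:t})\le\epsilon\},$$
a trajectory version of the belief set of Sun & Zheng (2024). More generally, we call any nonempty subset of $X_h$ of diameter at most $2\epsilon$ a *belief*.

Let $H_h$ be the graph on $X_h$ joining trajectories at distance at most $4\epsilon$. We will show that deleting a suitable vertex set $Z_h$ makes the action of $\pi$ constant on each component that matters. The total weight of these sets, over all $|A|^t$ histories, is at most $\mathrm{OPT}_{4\epsilon}(\pi)$.

### 3.3 Strategy II - Denoising along Uncongested Paths

The purifier does not know $Z_h$, so it must avoid relying heavily on any vertex. Give each trajectory a price $\ell(x)>0$. Let $J(y,z)$ be the least cost of a path in $H_h$ from $y$ to a trajectory ending in the state $z$, or $\infty$ if there is none. A path pays the price of each vertex except its first.

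**Algorithm 1.** Draw independent rate-one exponential variables $(\xi_z)_{z\in S}$. Given a belief $M$:

1. Let the *anchor* $y$ be a cheapest element of $M$.
2. Let the *scale* $r$ be the least number $2^j$, $j\in\mathbb Z$, with $r\ge\ell(y)$.
3. Output the state $z$ minimizing $\xi_z\,2^{J(y,z)/r}$.

Ties are broken by a fixed order. The prices are drawn from a distribution computed by multiplicative weights (Lemma 4).

### 3.4 Strategy III - Reusing Guesses over Time

Algorithm 1 takes a new risk at every step. Under deterministic dynamics, the purifier can instead guess an initial state and simulate it forward. We keep the variables $\xi_z$ fixed and use costs that only increase with time. At each scale, the attacker can then elicit only $O(\log n)$ distinct guesses in expectation over the whole episode.

### 3.5 Bounding the Loss due to Universality

**Theorem 1.** For every MDP and every $\epsilon>0$ there is a purifier $D$ such that, for all policies $\pi$,
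$$\mathbb E\,\mathrm{fail}_\epsilon(\pi\circ D;\pi)\le 27\,T\log|S|\cdot\mathrm{OPT}_{4\epsilon}(\pi).$$
Given the distances, its output at history $h$ takes a number of real arithmetic operations polynomial in $|X_h|$, $|S|$ and $\log(1/\min_{X_h}q_h)$. Under deterministic dynamics, $|X_h|\le|S|$.

**Theorem 2.** Suppose that $P$ is deterministic and $\rho$ is supported on $n\ge2$ states. For every $\epsilon>0$ and $\eta\in(0,1]$ there is a purifier $D$ such that, for all policies $\pi$,
$$\mathbb E\,\mathrm{fail}_\epsilon(\pi\circ D;\pi)\le\beta\,\big(\mathrm{OPT}_{4\epsilon}(\pi)+\eta\big),\qquad \beta=C_0\log^2n\,\log^2(n/\eta).$$
Here $C_0$ is an absolute constant. In particular, $\beta$ does not depend on $T$, $|S|$, $|A|$ or the metric.

For Theorem 1, each error is charged to a vertex of $Z_h$ on a path of Algorithm 1, and the prices keep every vertex's load within $O(\log|S|)$ times its weight. For Theorem 2, the minimax theorem lets us treat the policy as random. We price each guess by its accumulated conditional risk and control the prices with a maximal inequality. Full proofs are in Appendix B.

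Theorem 2 also gives a comparison with the Stackelberg value. Let $V_b$ be the largest expected return that a randomized history-dependent agent can guarantee against ordinary attackers with budget $b$.

**Corollary 1.** The purifier of Theorem 2 has the following property for every reward function with returns in $[0,V_{\max}]$. Let $\pi^*$ be optimal without attack. Suppose that along its trajectories every other action has an optimal Q-value smaller by at least $\Delta>0$. Then, under every attack with budget $\epsilon$, the expected return of $\pi^*\circ D$ is at least
$$V_0-\beta V_{\max}\Big(\tfrac{2}{\Delta}(V_0-V_{4\epsilon})+\eta\Big).$$

## 4 Lower Bounds

A purifier has *ratio $C$ at slack $c$* if $\mathrm{err}_\epsilon(\pi\circ D;\pi)\le C\cdot\mathrm{OPT}_{c\epsilon}(\pi)$ for all $\pi$. Theorem 1 gives ratio $27\,T\log|S|$ at slack 4.

**Theorem 3.** Fix $c\ge1$. Each statement holds for every purifier on some family of arbitrarily large MDPs.

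- **(a)** With deterministic dynamics, $n$ initial states and $T=\log n$, the ratio at slack $c$ is at least $(\log n-1)/2$.
- **(b)** With $T=1$, the ratio at slack $c$ is $\Omega_c(\log|S|/\log\log|S|)$.
- **(c)** With $T=1$ and $c<2$, the ratio at slack $c$ is at least $\sqrt{|S|-1}/4$.
- **(d)** With $T=3$ and $c$ an integer, some policy has $\mathrm{err}_\epsilon(\pi\circ D;\pi)\ge1/3$, although it has a defense with $\mathrm{err}_{c\epsilon}(g;\pi)=O_c(|S|^{-1/(2c+2)})$.

By (b), the dependence on $|S|$ in Theorem 1 is optimal up to a $\log\log|S|$ factor. By (d), its certified benchmark cannot be replaced by robustness to ordinary attackers in general stochastic MDPs.

The two natural purifiers fail outright. By *exact diffusion* we mean adding Gaussian noise of any level $\sigma_1\ge0$ and then sampling the exact posterior under the prior $\rho$ for any assumed noise level $\sigma_2>0$.

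**Proposition 1.** Let $T=1$ and use the $l_\infty$ norm.

- **(a)** There is an $n$-state instance on which every purifier whose output lies in its belief has $\mathrm{err}_\epsilon\ge\frac{n-1}{2n}$ for some $\pi$ with $\mathrm{OPT}_b(\pi)\le1/n$ for all $b$.
- **(b)** There is a four-state instance in $\mathbb R^{d+1}$ and a policy with $\mathrm{OPT}_{c\epsilon}(\pi)\le\delta=e^{-d/(18c^2)}$ for which exact diffusion has $\mathrm{err}_\epsilon\ge(1-\delta)/6$ for all $\sigma_1,\sigma_2$.

Thus a good purifier must sometimes output a state that it knows to be false.

## 5 Conclusion and Limitations

A model of the dynamics suffices to protect all policies at once, nearly as well as defenses designed for them individually at a constant multiple of the budget.

Our results have several limitations. The purifier needs the exact model and the budget. Theorem 1 can take time exponential in $T$ under stochastic dynamics, and Theorem 2 is an existence result. The benchmark concerns reproducing a policy's actions, so our comparison of returns needs an action gap. We do not know whether the factor $T$ is needed for stochastic dynamics. The smallest slack allowing a polylogarithmic ratio is exactly 2 for $T=1$ in normed spaces. For longer fixed horizons we only place it between 2 and 4.

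# Appendix

## A Related Work

### A.1 Purification and Certified Defenses

Diffusion purification was developed for classifiers (Nie et al., 2022) and applied to RL by Sun & Zheng (2024) and Yang & Xu (2024). The DP-DQN agent of Sun & Zheng draws several purified states and fine-tunes its Q-network. We study the purifier alone, with one output and a fixed policy, so our lower bounds do not address that full system. Policy smoothing (Kumar et al., 2022) certifies the return of a given noisy policy without comparing it to the best defense.

For classification, Feige et al. (2015) obtain nearly optimal robust predictions from multiple queries to the target function. Głuch & Urbanke (2020) take majority votes over a random partition. Their guarantee has a constant multiplicative error and a large slack, while ours has a logarithmic one and a constant slack. They also show that data-weighted Gaussian smoothing can amplify errors exponentially, a precursor of Proposition 1(b). Comparison at a larger budget is known as tolerance (Ashtiani et al., 2023).

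### A.2 Sources of the Techniques

Algorithm 1 uses the exponential mechanism (McSherry & Talwar, 2007) with shared random shifts, as in Miller et al. (2013). Lemma 4 follows Räcke's (2008) conversion of length bounds into congestion bounds. Counting changes of a random choice under decreasing weights is familiar from online learning (Geulen et al., 2010) and dynamic clustering (Forster & Goranci, 2019). The moment estimate in Lemma 5 is the classical energy inequality (Garsia, 1973).

## B Proofs

### B.1 Two Basic Lemmas

Fix $\pi$ and a defense $g$ attaining $\delta_\pi=\mathrm{OPT}_{4\epsilon}(\pi)$. Let $h\in A^t$ and $x\in X_h$.

- The pair $(h,x)$ *follows $g$* if $g(x_{0:k})=h_k$ for all $k<t$.
- It is *certified* if $h_k=\pi_k(x_k)$ for all $k<t$, and $g(o_{0:k})=\pi_k(x_k)$ whenever $k\le t$ and $\mathrm{dist}(o_{0:k},x_{0:k})\le4\epsilon$.

Certified pairs follow $g$. Let $Z_h$ be the set of $x\in X_h$ that follow $g$ but are not certified.

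**Lemma 1.** (a) If $x$ is certified and $x'\in X_h$ is within $4\epsilon$ of $x$, then $x'$ follows $g$ and $g(x')=\pi_t(x_t)$. Consequently, every $x'$ connected to $x$ in $H_h-Z_h$ satisfies $\pi_t(x'_t)=\pi_t(x_t)$.

(b) For every $t<T$, $\sum_{h\in A^t}q_h(Z_h)\le\delta_\pi$.

*Proof.* (a) Each prefix of $x'$ is an observation sequence covered by the certificate of $x$, which gives the first claim. If $x'\notin Z_h$, then $x'$ is itself certified, so $\pi_t(x'_t)=g(x')=\pi_t(x_t)$. Now induct along a path.

(b) The pairs that follow $g$ have total weight 1, since they describe a run of $g$ without attack. The certified pairs are a subset. Their weight is the $\Pr_\pi$-probability of no failure up to time $t$, which is at least $1-\delta_\pi$. ∎

**Lemma 2.** Let $\xi_z$ be independent rate-one exponentials. Let $u\ge u'\ge0$ be weight vectors with $u'\ne0$, and let $K\ge1$. If $u(z)>0$, then
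$$\Pr\Big[\frac{\xi_z}{u(z)}\le K\frac{\xi_{z'}}{u'(z')}\ \text{for all }z'\ne z\Big]\le\frac{Ku(z)}{\sum_{z'}u'(z')},$$
where division by zero gives $\infty$.

*Proof.* This is a race between independent exponentials. Its probability is $Ku(z)/\big(Ku(z)+\sum_{z'\ne z}u'(z')\big)$, and $Ku(z)\ge u'(z)$. ∎

### B.2 Proof of Theorem 1

Fix $h$ and omit it from the notation. Given $Z\subseteq X$, call $x\notin Z$ *cut off* if, for some belief $M\ni x$, no path in $H-Z$ leads from $x$ to a trajectory ending in the output for $M$.

**Lemma 3.** For any prices $\ell$ there is a function $L_\ell:X\to[0,\infty)$ such that
$$\sum_v\ell(v)L_\ell(v)\le\alpha\sum_v\ell(v)q(v),\qquad\alpha=1+16\log|S|,$$
and such that, for every $Z$, the expected weight cut off under Algorithm 1 is at most $\sum_{v\in Z}L_\ell(v)$.

*Proof.* Let $x^*$ be a cheapest trajectory within $2\epsilon$ of $x$. If $M\ni x$ has anchor $y$ and scale $r$, then $\ell(x^*)\le\ell(y)\le\ell(x)$. Thus $r$ belongs to the set $I(x)$ of powers of two in $[\ell(x^*),2\ell(x))$, whose sum is at most $4\ell(x)$.

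The trajectories $y$ and $x^*$ are within $4\epsilon$ of each other and have prices at most $r$. Hence $J(y,z)$ and $J(x^*,z)$ are both infinite or differ by at most $r$. Put
$$u(z)=2^{-J(x^*,z)/r},\qquad W=\sum_zu(z),\qquad p_{x,r}=u/W.$$
We have $W\ge1$, because the last state of $x^*$ has cost zero.

If $z$ is the output for any belief containing $x$ with scale $r$, then $\xi_z/u(z)\le4\xi_{z'}/u(z')$ for all $z'$. This condition does not depend on the belief. By Lemma 2 it has probability at most $4p_{x,r}(z)$. Moreover,
$$\sum_zp_{x,r}(z)J(x^*,z)=r\sum_z p_{x,r}(z)\log\frac1{Wp_{x,r}(z)}\le r\log|S|.\tag{1}$$

Let $Q(x,z)$ be the set of vertices, other than the first, of a path attaining $J(x^*,z)$. Define
$$L_\ell(v)=\sum_xq(x)\Big(\mathbf 1\{v=x^*\}+4\sum_{r\in I(x)}\sum_zp_{x,r}(z)\,\mathbf 1\{v\in Q(x,z)\}\Big).$$
If $x$ is cut off, then either $x^*\in Z$ or $Q(x,z)$ meets $Z$ for one of its possible outputs $z$. A union bound gives the second claim. By (1), the contribution of $x$ to $\sum_v\ell(v)L_\ell(v)$ is at most $q(x)\ell(x)(1+16\log|S|)$. ∎

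**Lemma 4.** There is a distribution over prices with $\mathbb E\,L_\ell(v)\le26\log|S|\cdot q(v)$ for all $v$.

*Proof.* Let $k=\log(2|X|)$ and start from $w\equiv0$. Repeat the following until total probability 1 has been assigned.

1. Set $\ell(v)=2^{kw(v)}/q(v)$ and $m(v)=L_\ell(v)/q(v)$.
2. Assign to $\ell$ the probability $p$, the smaller of $1/(k\max_vm(v))$ and the unassigned probability.
3. Replace $w$ by $w+pm$.

Let $\Phi=\sum_v2^{kw(v)}=\sum_v\ell(v)q(v)$. Since $2^s\le1+s$ on $[0,1]$, one round increases $\Phi$ by at most
$$kp\sum_v\ell(v)L_\ell(v)\le kp\alpha\Phi.$$
So $\Phi\le|X|e^{k\alpha}$ throughout, and $w(v)\le1+\alpha\log e\le26\log|S|$.

Every round except the last raises some $w(v)$ by $1/k$. There are therefore at most $26k|X|\log|S|+1$ rounds. At the end, $w(v)=\mathbb E\,L_\ell(v)/q(v)$. ∎

*Proof of Theorem 1.* At each history, run Algorithm 1 with prices from Lemma 4. The trajectories of $\pi$ that are not certified through time $T-1$ have probability $\delta_\pi$.

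Suppose that $\pi\circ D$ fails on a certified trajectory, and take the earliest time $t$ at which it can do so. The earlier actions $h$ are those of $\pi$, and the true prefix $x$ lies in the purifier's belief. By Lemma 1(a), $x$ is cut off by $Z_h$. Lemmas 3, 4 and 1(b) give
$$\mathbb E\,\mathrm{fail}_\epsilon(\pi\circ D;\pi)\le\delta_\pi+26\log|S|\sum_{t<T}\sum_{h\in A^t}q_h(Z_h)\le27\,T\log|S|\cdot\delta_\pi .$$

Only the realized history needs to be processed. Each round of Lemma 4 requires shortest paths and sums over $O(k\log|S|+\log(1/\min q))$ scales, which gives the operation count. ∎

*Remark.* If $T=1$ and $O$ is a normed space, slack 2 suffices. Two states within $4\epsilon$ that are both certified at budget $2\epsilon$ have the same action, because $g$ agrees with both at their midpoint. The proof then applies with $Z$ the set of uncertified states.

### B.3 Proof of Theorem 2

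Let $(\mathcal F_t)_{t<T}$ be a filtration. Let $\kappa_1,\dots,\kappa_n$ be random times, which need not be stopping times. For a random variable $f\ge0$, define
$$\Gamma_t(f,z)=\max_{s\le t}\mathbb E[f\mathbf 1\{\kappa_z\le s\}\mid\mathcal F_s]+\sum_{s\le t}\mathbb E[f\mathbf 1\{\kappa_z=s\}\mid\mathcal F_s].$$
This is $\mathcal F_t$-measurable, nondecreasing in $t$, and subadditive in $f$.

**Lemma 5.** If $0\le f\le F$ with $F\ge1$, then
$$\mathbb E\max_z\Gamma_{T-1}(f,z)\le4+\big(1+2\ln(nF)\big)\big(1+\mathbb E[f]\ln F\big).$$

*Proof.* Let $m_t=\max_{s\le t}\mathbb E[f\mid\mathcal F_s]$ and $m=m_{T-1}\le F$. Doob's inequality $\Pr[m\ge u]\le\mathbb E[f]/u$ gives $\mathbb E\,m\le1+\mathbb E[f]\ln F$.

Fix $z$. Put $b_s=\mathbb E[f\mathbf 1\{\kappa_z=s\}\mid\mathcal F_s]/m_s$, with $0/0=0$, and $B_z=\sum_sb_s$. Then $\Gamma_{T-1}(f,z)\le m(1+B_z)$.

Since $m_s$ is nondecreasing and the events $\{\kappa_z=s\}$ are disjoint, $\mathbb E[\sum_{s\ge t}b_s\mid\mathcal F_t]\le1$ for every $t$. In the bound
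$$B_z^j\le j!\sum_{s_1\le\dots\le s_j}b_{s_1}\cdots b_{s_j},$$
we can therefore condition and sum out the last index repeatedly, obtaining $\mathbb E\,B_z^j\le j!$. Hence $\mathbb E\,e^{B_z/2}\le2$ and $\mathbb E(B_z-K)_+\le4e^{-K/2}$.

Finally,
$$\max_z\Gamma_{T-1}(f,z)\le m(1+K)+F\sum_z(B_z-K)_+.$$
Take expectations with $K=2\ln(nF)$. ∎

*Proof of Theorem 2.* Let $X$ be the support of $\rho$. Each $y\in X$ determines one trajectory in $X_h$, whose last state we write as $y[h]$. Let $\mathrm{dist}_h(y,y')$ be the distance between these trajectories. It can only grow when $h$ is extended.

For each $\pi$, fix $g$ as in B.1, and let $a^\pi(y)\in A^T$ be the actions of its unattacked run from $y$. Call $y$ *good* if the trajectory of $\pi$ from $y$ is certified through time $T-1$. The other initial states have total probability $\delta_\pi$. For good $y$, $a^\pi(y)$ is also the action sequence of $\pi$. Lemma 1(a) gives
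$$y\text{ good},\quad h=a^\pi_{<t}(y),\quad\mathrm{dist}_h(y,y')\le4\epsilon\quad\Longrightarrow\quad a^\pi_{\le t}(y')=a^\pi_{\le t}(y).\tag{2}$$

**Step 1: minimax.** Consider the finitely many rules $D$ that map a history $h$ and a belief $M\subseteq X$ to a guess $z\in X$, and output $z[h]$. Let $\mathcal L(D,\pi)$ be the $\rho$-weight of the good $x$ for which there are $t$ and a belief $M\ni x$ at $h=a^\pi_{<t}(x)$ with
$$\pi_t\big(D(h,M)[h]\big)\ne a^\pi_t(x).$$
Considering the earliest failure shows that $\mathrm{fail}_\epsilon(\pi\circ D;\pi)\le\delta_\pi+\mathcal L(D,\pi)$.

There are finitely many policies. By the minimax theorem for matrix games, it suffices to find, for each distribution $\mu$ over policies, a random $D$ with
$$\sum_\pi\mu(\pi)\frac{\mathbb E\,\mathcal L(D,\pi)}{\delta_\pi+\eta}=O\big(\log^2n\,\log^2(n/\eta)\big).\tag{3}$$

**Step 2: costs and prices.** Draw $\pi\sim\mu$ and an independent uniform $Y\in X$. Set $a=a^\pi(Y)$ and $\mathcal F_t=\sigma(a_{<t})$. Let $\kappa_z$ be the first $t$ with $\pi_t(z[a_{<t}])\ne a_t$, or $\infty$ if there is none. Define
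$$f_y=\frac{n\,\mathbf 1\{Y=y\}}{\delta_\pi+\eta},\qquad f_y^+=f_y\mathbf 1\{y\text{ good}\},\qquad f_y^-=f_y-f_y^+,$$
$$J_t(y,z)=\Gamma_t(f_y^+,z),\qquad\ell_t(y)=1+\max_z\Gamma_t(f_y^-,z).$$
The costs and prices are functions of $a_{<t}$ and are nondecreasing in $t$. Also $J_t(y,y)=0$, because $\kappa_y=\infty$ when $Y=y$ is good.

We claim that
$$J_t(y,z)\le J_t(y',z)+\ell_t(y')\qquad\text{if }\mathrm{dist}_{a_{<t}}(y,y')\le4\epsilon.\tag{4}$$
Fix $s\le t$, let $h$ be the value of $a_{<s}$, and let $E$ be $\{\kappa_z\le s\}$ or $\{\kappa_z=s\}$. The event $E$ is determined by $(\pi,a_{\le s})$. Thus $\mathbb E[f_y^+\mathbf 1_E\mathbf 1\{a_{<s}=h\}]$ is the sum of $\mu(\pi)/(\delta_\pi+\eta)$ over those $\pi$ for which $y$ is good, $a^\pi_{<s}(y)=h$, and $(\pi,a^\pi_{\le s}(y))$ satisfies $E$. By (2), each such $\pi$ contributes the same amount to $\mathbb E[f_{y'}\mathbf 1_E\mathbf 1\{a_{<s}=h\}]$. So $\Gamma_t(f_y^+,z)\le\Gamma_t(f_{y'},z)$, and subadditivity gives (4).

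We have $f_x^-\le n/\eta$ and
$$\sum_x\rho(x)\,\mathbb E f_x^-=\sum_\pi\mu(\pi)\frac{\delta_\pi}{\delta_\pi+\eta}\le1.$$
Lemma 5 therefore yields
$$\sum_x\rho(x)\,\mathbb E\,\ell_{T-1}(x)=O\big(\log^2(n/\eta)\big).\tag{5}$$

**Step 3: the purifier.** Let $\Lambda=\log(2n)$. Draw rate-one exponentials $(\xi_z)_{z\in X}$ once, independently of each other and of $(\pi,Y)$. Given $M$ at time $t$, choose the anchor $y$ and scale $r$ as in Algorithm 1, using $\ell_t$. Among the $z$ with $J_t(y,z)\le(\Lambda+1)r$, guess the one minimizing $\xi_z2^{J_t(y,z)/r}$. The choice $z=y$ is always eligible. Histories of probability zero do not affect (3), and there the guess is arbitrary.

Fix $x$. Call $z$ an *$r$-candidate at time $t$* if it is the guess for some belief $M\ni x$ with scale $r$. In that case, the choice of anchor and (4) give
$$r<2\ell_{T-1}(x),\qquad J_t(x,z)\le R_r:=(\Lambda+2)r.\tag{6}$$

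**Step 4: there are few candidates.** Fix $a$ and $r$. We show that the expected number of distinct $r$-candidates over all times is at most $8\Lambda$.

Let
$$N_t=\{y:\mathrm{dist}_{a_{<t}}(x,y)\le2\epsilon,\ \ell_t(y)\le r\}.$$
These sets decrease with $t$ and contain all relevant anchors. While $N_t\ne\emptyset$, put $\bar J_t(z)=\min_{y\in N_t}J_t(y,z)$. This is nondecreasing in $t$, and by (4),
$$\bar J_t(z)\le J_t(y,z)\le\bar J_t(z)+r\qquad(y\in N_t).$$

Let $u_t=2^{-\bar J_t/r}$ and $W_t=\sum_zu_t(z)$. Then $W_t$ is nonincreasing and lies in $[1,n]$. Split time into at most $\Lambda$ intervals according to $\lfloor\log W_t\rfloor$. For one interval $[t',t'']$, set
$$u=u_{t'},\qquad u'(z)=u_{t''}(z)\,\mathbf 1\{\bar J_{t''}(z)\le\Lambda r\}.$$
Since $n2^{-\Lambda}=\frac12$, we have $\sum_zu'(z)\ge W_{t''}-\frac12\ge W_{t'}/4$.

Suppose that anchor $y$ guesses $z$ at a time $t$ in this interval. Every $z'$ with $u'(z')>0$ is eligible for $y$, so
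$$\frac{\xi_z}{u(z)}\le\xi_z2^{J_t(y,z)/r}\le\xi_{z'}2^{J_t(y,z')/r}\le\frac{2\xi_{z'}}{u'(z')}.$$
By Lemma 2, the interval has at most $2W_{t'}/\sum_z u'(z)\le8$ candidates in expectation, as required.

**Step 5: each candidate is cheap.** Fix $\xi$, $r$ and $z$. Let $\tau$ be the first time at which $z$ is an $r$-candidate. This is a stopping time. Let $G_{r,z}$ be the event that $z$ gives a wrong action at some time when it is an $r$-candidate.

By (6) and monotonicity, on $G_{r,z}$ either $\kappa_z\le\tau<\infty$, or $\kappa_z=s$ for some $s>\tau$ with $J_s(x,z)\le R_r$. Conditioning on $\mathcal F_s$ gives
$$\begin{aligned}\mathbb E[f_x^+\mathbf 1_{G_{r,z}}]\le{}&\mathbb E\sum_s\mathbf 1\{\tau=s\}\,\mathbb E[f_x^+\mathbf 1\{\kappa_z\le s\}\mid\mathcal F_s]\\&+\mathbb E\sum_s\mathbf 1\{\tau<s,\ J_s(x,z)\le R_r\}\,\mathbb E[f_x^+\mathbf 1\{\kappa_z=s\}\mid\mathcal F_s].\end{aligned}$$
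Both sums vanish if $\tau=\infty$. Otherwise the first is at most $J_\tau(x,z)\le R_r$. The second is at most $J_s(x,z)\le R_r$, where $s$ is its last contributing index. Hence
$$\mathbb E[f_x^+\mathbf 1_{G_{r,z}}]\le2R_r\Pr[\tau<\infty].$$

Sum over $z$ and $r$, and average over $\xi$. By Step 4 and (6), the contribution of $x$ to (3) is at most
$$\rho(x)\sum_r2R_r\cdot8\Lambda\cdot\Pr[r<2\ell_{T-1}(x)]\le64\Lambda(\Lambda+2)\,\rho(x)\,\mathbb E\,\ell_{T-1}(x).$$
Summing over $x$ and applying (5) proves (3). ∎

### B.4 Proof of Corollary 1

View a randomized agent as a random defense $g$, and let $\bar g(o)$ be a most likely value of $g(o)$. With probability at least $\mathrm{OPT}_{4\epsilon}(\pi^*)$, the trajectory of $\pi^*$ admits a sequence $o_{0:t}$ within $4\epsilon$ on which $\bar g$ is wrong. On that sequence, $g$ is wrong with probability at least $1/2$.

The dynamics are deterministic, so an ordinary attacker can find this sequence from $s_0$ and show it until the agent deviates. The first deviation costs at least $\Delta$. Therefore $V_0-V_{4\epsilon}\ge\frac\Delta2\mathrm{OPT}_{4\epsilon}(\pi^*)$. The purified policy loses at most $V_{\max}\,\mathbb E\,\mathrm{fail}_\epsilon(\pi^*\circ D;\pi^*)$, and Theorem 2 completes the proof. ∎

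### B.5 Proof of Theorem 3

**(a)** Draw $y$ uniformly from $\{0,1\}^T$. Regardless of the actions, the state at time $t$ is $(t,y)$, placed in $l_\infty$ at $(t,\ 3c\epsilon\,y_{1:t},\ \epsilon\,y_{t+1:T})$. The attacker sets the last block to zero.

Let $\pi(t,y)=y_{1:t}$. Let $\pi^z$ agree with $\pi$, except that it plays a special action when $y=z$. A defense can read $y_{1:t}$ at budget $c\epsilon$. Thus $\mathrm{OPT}_{c\epsilon}(\pi)=0$ and $\mathrm{OPT}_{c\epsilon}(\pi^z)\le2^{-T}$.

Under $\pi$, a purifier with finite ratio must almost surely output $(t,z^t)$ with $z^t_{1:t}=y_{1:t}$. With probability $1/2$ the next bit of $z^t$ is wrong, and then $z^t$ is never used again. So the expected number of distinct guesses other than $y$ is at least $(T-1)/2$.

If $z\ne y$ is guessed in this run, the run of $\pi^z$ with the same randomness deviates. Hence $\sum_z\mathrm{err}_\epsilon(\pi^z\circ D;\pi^z)\ge(T-1)/2$, while $\sum_z\mathrm{OPT}_{c\epsilon}(\pi^z)\le1$.

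**(b)** Scale so that $\epsilon=1$. Let $m=\lfloor2c\rfloor+1$ and $S=\{0,\dots,m\}^d$ with the $l_\infty$ norm. Put $p=8m^2\ln(d+1)/d$, with $d$ large enough that $mp\le1/6$. The coordinates are independent. Each interior value has probability $p$, and the two endpoints share the rest equally. Suppose that $D$ has ratio $C\le1/(6mp)$. We show that $C\ge d$.

Let $K(x,z)$ be the maximum of $\Pr[D(o)=z]$ over $o\in S$ within distance 1 of $x$. The policy $\mathbf 1\{x=z\}$ has $\mathrm{OPT}_c\le\rho(z)$, so $\sum_{x\ne z}\rho(x)K(x,z)\le C\rho(z)$. Summing over $z$,
$$\sum_{x,z}\rho(x)K(x,z)\le C+1.\tag{7}$$

The policy $\pi^j(x)=\mathbf 1\{x_j>m/2\}$ has $\mathrm{OPT}_c\le mp$, so its purified error is at most $1/6$. Let $\varphi_j(k)=\Pr[\pi^j(D(x))=1\mid x_j=k]$ for $x\sim\rho$. Each endpoint has probability at least $1/3$, so $\varphi_j(m)-\varphi_j(0)\ge1/2$. Choose $k_j$ with $\varphi_j(k_j+1)-\varphi_j(k_j)\ge1/(2m)$.

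Couple $x,o\sim\rho$ independently across coordinates. With probability $p$, put $j$ in a set $I$ and draw $x_j,o_j$ independently and uniformly from $\{k_j,k_j+1\}$. Otherwise draw $x_j=o_j$ from the remaining mass. For $j\in I$, let $\sigma_j=2(o_j-k_j)-1$, and set
$$U=\sum_{j\in I}\sigma_j\big(2\pi^j(D(o))-1\big).$$
Then $\mathbb E\,U=p\sum_j\big(\varphi_j(k_j+1)-\varphi_j(k_j)\big)\ge dp/(2m)$.

Given $(x,I)$, the signs $\sigma_j$ are independent and uniform. Using $\Pr[D(o)=z]\le K(x,z)$, $\cosh\lambda\le e^{\lambda^2/2}$ and (7), we get
$$\mathbb E\,e^{\lambda U-\lambda^2|I|/2}\le C+1.$$
Jensen's inequality with $\lambda=1/(2m)$ gives $dp/(8m^2)\le\ln(C+1)$, that is, $C\ge d$. In all cases, therefore, $C\ge d/(48m^3\ln(d+1))$. Since $|S|=(m+1)^d$, this is the stated bound.

**(c)** In $l_\infty$, take a center $0$ of probability $1/(k+1)$ and $k^2$ leaves $2\epsilon v$, for distinct sign vectors $v$. Each leaf has probability $1/(k(k+1))$. The observation $\epsilon v$ is within $\epsilon$ of both the center and the leaf $2\epsilon v$.

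Suppose that on some observation $\epsilon v$ the purifier returns that leaf with probability at least $1/2$. Attacking the center then gives ratio at least $k/2$ for the leaf's indicator policy.

Otherwise, choose a uniformly random binary policy and show $\epsilon v$ at each leaf $2\epsilon v$. The average error is at least $k/(4(k+1))$. The leaves are $4\epsilon>2c\epsilon$ apart, so every policy has $\mathrm{OPT}_{c\epsilon}\le1/(k+1)$. The ratio is at least $k/4$.

**(d)** Let $k\ge2c+1$ be prime and $A=\mathbb F_k$. Put $v_a=(1,a,\dots,a^{2c})\in\mathbb F_k^{2c+1}$. Any $2c+1$ of these vectors are linearly independent. The states are as follows.

- At time 0, the state is a uniform $x\in\mathbb F_k^{2c+1}$. The distance from $x$ to $x'$ is $\epsilon$ times the least number of vectors $v_a$ whose span contains $x-x'$.
- At time 1, it is $(x,i)$ for a fresh uniform $i\in\mathbb F_k$. Distinct states with equal $i$ are at distance $\epsilon$.
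- At time 2, it is $(x,a)$, where $a=a_1$. Distinct states with equal $a$ that lie on the same line $x+\mathbb F_kv_a$ are at distance $\epsilon$.

All other distinct pairs are at distance $(2c+1)\epsilon$, and $O=S$. Thus $|S|=O(k^{2c+2})$. Write $x^{(1)}$ for the first coordinate of $x$. All policies below play $0$ at time 0.

A *type I* policy plays $i+b$ at time 1, for a fixed $b$, and $x^{(1)}$ at time 2. At budget $c\epsilon$, the vector $o_0-x$ is spanned by at most $c$ directions chosen before $i$ is drawn. With probability at least $1-c/k$, these exclude $v_a$. In that case, by linear independence, $x$ is the only point $x'$ of the revealed line for which $o_0-x'$ is spanned by at most $c$ directions other than $v_a$. So some defense has $\mathrm{err}_{c\epsilon}\le c/k$.

A *type II* policy plays a fixed $a$ at time 1 and $\mathbf 1\{x^{(1)}=u\}$ at time 2, for a fixed $u$. The defense playing $0,a,0$ has error $1/k$.

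Now draw the parameters of each type uniformly. At time 0, show $x$ for type I and $x+(u-x^{(1)})v_a$ for type II. Then show $(0,i)$, and finally the point of the line with first coordinate zero. If there is no earlier deviation, the purifier's input at time 2 is the same function of $(o_0,i,a)$ in both cases, and this triple is uniform in both.

Let $p$ be the probability that its output on this input has first coordinate $o_0^{(1)}$. Type I deviates with probability at least $1-p$. For type II, $x^{(1)}$ is independent of the input, so it deviates with probability at least $p(1-1/k)$. One of these is at least $1/3$. ∎

### B.6 Proof of Proposition 1

**(a)** Take the states $2\epsilon e_1,\dots,2\epsilon e_n$ with equal probabilities. The observation $o_{ij}=\epsilon(e_i+e_j)$ has belief $\{i,j\}$. By averaging, some $j$ satisfies $\sum_{i\ne j}\Pr[D(o_{ij})=j]\ge(n-1)/2$. Let $\pi$ be the indicator of $j$, and show $o_{ij}$ at each state $i\ne j$. This gives the stated error, while the constant defense fails with probability $1/n$.

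**(b)** Let $b=3c\epsilon$. Take the states $(i\epsilon\mathbf 1_d,\,jb)$, where $i,j\in\{0,1\}$ are independent, $\Pr[i=1]=\delta$, and $j$ is uniform. The policy plays $j$ if $i=0$, and a third action otherwise. Reading the last coordinate shows that $\mathrm{OPT}_{c\epsilon}(\pi)\le\delta$.

When $i=0$, the attacker shows the valid state with $i=1$ and the same $j$. The posterior factorizes over the two bits. Each of the following bounds holds with probability at least $1/2$, by symmetry of the added noise.

- If $\sigma_2\le b$, the posterior log-odds of $i=1$ are at least $\ln\delta+d\epsilon^2/(2b^2)=0$.
- If $\sigma_2>b$, the posterior log-odds of the correct $j$ are at most $b^2/(2\sigma_2^2)<1/2$.

In either case the action is then wrong with conditional probability at least $1/(1+\sqrt e)>1/3$. The error is therefore at least $(1-\delta)/6$. ∎
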